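\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\Eps}{\mathrm{iFOL}_{\exists\varepsilon}}
\newcommand{\PA}{\mathsf{PA}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\ZF}{\mathsf{ZF}}
\newcommand{\Con}{\operatorname{Con}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\Sat}{\operatorname{Sat}}
\newcommand{\Log}{\mathbf L}
\newcommand{\E}{\mathrel{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{notation}{Notation}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Limits of Completeness for Thin Epsilon-Hyperdoctrines:\\
Function Types, Higher-Order Arithmetic, and Natural Witnesses}
\author{Claude}
\date{Autonomous unpublished manuscript}

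\begin{document}
\maketitle

\begin{abstract}
Moln\'ar and T\'oth proved that intuitionistic intensional first-order
epsilon-logic is complete for thin epsilon-hyperdoctrines, also when every
predicate on the first-order types is required to have a selected witness.
We exhibit two limits of these results, both on sentences that contain
neither epsilon terms nor equality. First, the all-predicate version fails
over cartesian closed bases. There is a sentence $\theta$ such that, for
every arithmetical sentence $\varphi$, the implication $\theta\to\varphi$ is
derivable exactly when Peano arithmetic proves $\varphi$. It is valid in all
hyperdoctrines with function types and selection up to order $n$ exactly
when arithmetic of order $n+1$ proves $\varphi$. Thus each order yields new
first-order theorems, and finitely many epsilon-free schemata cannot
axiomatize them all. Second, on epsilon-free sentences the calculus remains
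complete for models whose witnesses commute with substitution, and for
models whose witnesses depend only on the denoted predicate. It is
incomplete for models with both properties.
\end{abstract}

\section{Introduction}

In Hilbert's $\varepsilon$-calculus each formula $\Phi(\vec x,y)$ comes with
a term that witnesses it whenever anything does:
\[
 \exists y\,\Phi(\vec x,y)\;\to\;
 \Phi\bigl(\vec x,\varepsilon y.\Phi(\vec x,y)\bigr).
\]
Over classical logic, such witnesses can be required at all finite types,
and can be chosen extensionally, without changing the valid first-order
sentences. The reason is that every classical countermodel lies in the
category of sets, where choice functions are available. Over intuitionistic
logic the displayed axiom is already
non-conservative~\cite{Bell,BaazZach,MT}. We ask whether the resulting logic
is at least stable under the same further requirements, and we show that it
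is not. Our reference system is the calculus $\Eps$ of Moln\'ar and
T\'oth~\cite{MT}.

\subsection{Selection in hyperdoctrines}

Let $P$ be a first-order hyperdoctrine with thin fibres over a cartesian
category $\mathcal B$. A \emph{selector} for $Q\in P(X\times A)$ is an arrow
$e:X\to A$ such that
\[
 \Sigma_\pi Q\cong\langle\mathrm{id}_X,e\rangle^*Q .
\]
(Cf.~\cite{Pasquali,MPR}). The \emph{base types} of $\Eps$ are generated
from one sort $S$ by finite products. In a \emph{model} of the calculus, or
thin $\varepsilon$-hyperdoctrine, each term $\varepsilon_\Phi$ denotes a
selector for $\sem\Phi$. In an \emph{all-predicate model}, every predicate
on a product of two base types has a selector, whether or not a formula
denotes it. The calculus is sound and complete for both
classes~\cite[Thms.~4.2 and~4.3]{MT}.

These theorems require no function types in the base. They also require no
relation between the witnesses of different formulae: \cite[Sec.~5.2]{MT}
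shows that witnesses need not commute with substitution, and that equivalent
formulae may have different witnesses. We study what happens to completeness
when these requirements are imposed.

\subsection{Results}

Throughout, a \emph{sentence} is a closed first-order formula without
$\varepsilon$-terms and without logical equality. Write $\Z_{n+1}$ for
classical arithmetic of order $n+1$, so that $\Z_1=\PA$, and write
$\Z_\omega$ for the union of these theories. We define one sentence $\theta$
for which the following holds for every arithmetical sentence $\varphi$
(Theorems~\ref{thm:hierarchy} and~\ref{thm:set}).
\begin{center}
\begin{tabular}{l|l}
 $\theta\to\varphi$ is & if and only if\\\hline
 derivable in $\Eps$ & $\PA\vdash\varphi$\\
 valid under selection at all types of order $\le n$
   & $\Z_{n+1}\vdash\varphi$\\
 valid under selection at all finite types & $\Z_\omega\vdash\varphi$\\
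 valid in all-predicate models over $\mathsf{Set}$ & $\varphi$ is true
\end{tabular}
\end{center}
The first-order logics determined by the successive orders therefore form a
strictly increasing sequence. Their union has no finite axiomatization by
$\varepsilon$-free schemata over $\Eps$ (Corollary~\ref{cor:strict}). The
upper bounds for $n\ge1$ use the known interpretation of constructible sets
in higher-order arithmetic~\cite{McLarty,Simpson}.

Incompleteness does not need selection at function types. The underivable
sentence $\theta\to\Con(\PA)$ holds in every all-predicate model whose base
has the exponential $S^S$ (Theorem~\ref{thm:closed}). For formula-indexed
selection, by contrast, completeness on sentences holds even over toposes
(Proposition~\ref{prop:topos}). So the two semantics of~\cite{MT} determine
different logics over cartesian closed bases.

For the witnesses the situation is as follows. Completeness on sentences
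survives if they must commute with substitution. It also survives if they
must depend only on the denoted predicate. It fails if both are required,
that is, if selection is a natural transformation on the represented
predicates (Theorem~\ref{thm:natural}). The separating sentence rests on the
fact that a commutator of permutations of a finite set is never a
transposition.

The non-conservativity results in~\cite{Bell,BaazZach,MT} compare a logic
with $\varepsilon$ to a logic without it; see~\cite{BaazGam} for a recent
survey. Here the weaker logic already has all first-order
$\varepsilon$-terms. The closest precedents for our method concern the
G\"odel logic $G_\downarrow$, which is not axiomatizable~\cite{BLZ} and not
even arithmetical~\cite{Hajek}. We take from that work the idea of
controlling a model of arithmetic by a predicate with strictly decreasing
truth values. Those results treat one fixed algebra of truth values over
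$\mathsf{Set}$, and the last row of the table extends the phenomenon to
all-predicate models over $\mathsf{Set}$ with arbitrary fibres. To our
knowledge, the hierarchy and the two incompleteness theorems are new.

\section{Structures and models}

\subsection{Types and selectors}

\begin{definition}[Structure]
A \emph{structure} consists of a thin first-order hyperdoctrine $P$ over a
cartesian category $\mathcal B$, an object $S$, an arrow for each function
symbol, and a predicate for each predicate symbol. The hyperdoctrine has
both quantifiers along all product projections of $\mathcal B$, with the
Beck--Chevalley conditions. We identify equivalent arrows and isomorphic
predicates, so the fibres are Heyting algebras. A sentence is \emph{valid}
if it denotes $\top\in P(\mathbf 1)$. The structure is \emph{nontrivial} if
$\bot$ is not valid.
(Cf.~\cite[Sec.~3]{MT}).
\end{definition}

We fix a countable signature containing all symbols used below. We reason in
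the internal language of a structure, which is many-sorted intuitionistic
logic with symbols for all its objects, arrows, and predicates.

\begin{definition}[Selection up to order $n$]
The \emph{finite types} are given by
$\sigma,\tau::=\mathbf 1\mid S\mid\sigma\times\tau\mid\tau^\sigma$. Put
$\ord\mathbf 1=\ord S=0$ and
\[
 \ord(\sigma\times\tau)=\max\{\ord\sigma,\ord\tau\},\qquad
 \ord(\tau^\sigma)=\max\{1+\ord\sigma,\ord\tau\}.
\]
For $n\le\omega$, an \emph{$n$-structure} is a structure whose base has the
exponentials needed to interpret the types of order at most $n$, and in
which every $Q\in P(\sigma\times\tau)$ has a selector $\sigma\to\tau$, for
all such types $\sigma,\tau$. Let $\Log_n$ be the set of sentences valid in
all $n$-structures.
\end{definition}

Thus $\Log_0\subseteq\Log_1\subseteq\dots\subseteq\Log_\omega$. An
all-predicate model is a model whose underlying structure is a
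$0$-structure. In an $n$-structure, each type of order at most $n$ has a
global point, namely a selector for $\top$.

\subsection{Model classes for which completeness survives}

We recall from~\cite{MT} that $\varepsilon_\Phi$ is a constant $c_s^A$ whose
label $s=\langle A,\Phi\rangle$ stores a raw formula. Labels are finite
trees. A model assigns an arrow $\iota^A_{I,s}:I\to A$ to every label $s$
and all base types $I,A$. Substitution along a term $I\vdash g:J$ replaces
an atom $R(t)$ by $R(t\circ g)$, and under a quantifier it passes to the
lift $g_A^+=\langle g\circ\pi_1,\pi_2\rangle$. The side condition
of~\cite{MT} that $S$ differ from the chosen terminal object can always be
met by adding an isomorphic copy of $S$, so we ignore it.

\begin{definition}[Conditions on witnesses]
A model is \emph{substitutive} if
\[
 \sem{\varepsilon_{\Phi[g_A^+]}}=\sem{\varepsilon_\Phi}\circ\sem g
\]
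whenever $I\vdash g:J$ and $\Phi$ is well formed over $J\times A$. It is
\emph{extensional} if, for all $\Phi,\Psi$ well formed over $I\times A$,
\[
 \sem\Phi=\sem\Psi\quad\Longrightarrow\quad
 \sem{\varepsilon_\Phi}=\sem{\varepsilon_\Psi}:I\to A .
\]
These are equations between base arrows and involve no equality predicate.
(Cf.~\cite[Sec.~5.2]{MT}).
\end{definition}

\begin{proposition}[Interpreting the labels]
\label{prop:labels}
Every $0$-structure expands to an extensional model, and also to a
substitutive model.
\end{proposition}

\begin{proof}
By induction, a raw term has at most one type and one typing derivation over
a given context. Interpret a well-formed atom $R(t)$ by $\sem t^*R$ and any
other raw atom by $\top$. This respects substitution: for $I\vdash f:J$, the
atom $R(t\circ f)$ is well formed over $I$ exactly when $R(t)$ is well
formed over $J$.

Fix a point $d_A:\mathbf 1\to A$ for each base type and a selector $e_Q$ for
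each $Q\in P(I\times A)$. Define $\iota^A_{I,s}$ by recursion on the size of
$s$. If $s=\langle A,\Phi\rangle$ and $\Phi$ is well formed over
$I\times A$, take $e_{\sem\Phi}$; the labels inside $\Phi$ are smaller than
$s$. In all other cases take $d_A\circ{!}$. This gives an extensional model.

For a substitutive model, make two exceptions to the clause for well-formed
$\Phi$.
\begin{enumerate}
\item If $\Phi$ contains no atom $R(t)$, take $d_A\circ{!}$. Here $\sem\Phi$
is reindexed from $P(\mathbf 1)$, so every arrow is a selector.
\item If $\Phi$ contains an atom and is literally $\Psi[g_A^+]$, where
$I\vdash g:J$ and $\Psi$ is well formed over $J\times A$, take
$\iota^A_{J,\langle A,\Psi\rangle}\circ\sem g$. This is a selector by
Beck--Chevalley.
\end{enumerate}
In (2), an atom of $\Phi$ under $k$ quantifiers has the form $R(t\circ h)$,
where $R(t)$ is the corresponding atom of $\Psi$ and $h$ is the $(k+1)$-fold
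lift of $g$. Hence $\Phi$ determines $\Psi$ and $g$, and $\Psi$ is smaller
than $\Phi$. So the recursion is well defined. The substitution equation
holds by (1) for formulae without atoms and by (2) for all others.
\end{proof}

\begin{corollary}[Either condition alone]
\label{cor:alone}
For a sentence $\alpha$ the following are equivalent: $\alpha$ is derivable
in $\Eps$; $\alpha$ is valid in all substitutive models; $\alpha$ is valid
in all extensional models; $\alpha\in\Log_0$.
\end{corollary}

\begin{proof}
The first statement implies the next two by soundness~\cite[Thm.~4.2]{MT}.
Each of these implies the last by Proposition~\ref{prop:labels}. The last
implies the first by all-predicate completeness~\cite[Thm.~4.3]{MT}.
\end{proof}

\begin{proposition}[Formula-indexed selection over toposes]
\label{prop:topos}
Every sentence underivable in $\Eps$ fails in a model whose hyperdoctrine
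is the subobject hyperdoctrine of a presheaf topos.
\end{proposition}

\begin{proof}
For each constant $c_s^A$ and context $I$, introduce a tuple of ordinary
function symbols. Every well-formed formula then unfolds to an ordinary
first-order formula. Let $T$ consist of the universal closures of the
unfolded implications $\exists_A\Phi\to\Phi[\varepsilon_\Phi]$. By
completeness, an underivable sentence $\alpha$ fails in some model. That
model validates $T$, so $T$ does not prove $\alpha$ intuitionistically.
Kripke's completeness theorem gives a Kripke model of $T$, on a poset $K$,
in which $\alpha$ fails. Its domains form an object of $\mathsf{Set}^K$, its
relations are subobjects, and its functions interpret the constants. Treat
raw atoms as in Proposition~\ref{prop:labels}.
\end{proof}

\section{Arithmetic under selection}

\subsection{The least number principle}

\begin{definition}[The sentence $\theta$]
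Take function symbols $0,1,+,\cdot$, binary predicates $\approx$ and $<$,
and a unary predicate $U$. Let $\theta$ be the conjunction of:
\begin{enumerate}
\item[($\theta1$)] the finitely many axioms of the theory $\PA^-$ of
nonnegative parts of discretely ordered rings, written with $\approx$ for
equality, and the axioms making $\approx$ a congruence for $+,\cdot,<$;
\item[($\theta2$)] $\forall xy\,(x\approx y\lor\neg\,x\approx y)$ and
$\forall xy\,(x<y\lor\neg\,x<y)$;
\item[($\theta3$)] $\neg\forall z\,U(z)$;
\item[($\theta4$)]
$\forall xyz\,\bigl(x<y\land(U(z+x)\to U(z+y))\to U(z)\bigr)$.
\end{enumerate}
An \emph{arithmetical} sentence uses only $0,1,+,\cdot,\approx,<$. In
classical theories of arithmetic we read $\approx$ as equality.
(Cf.~\cite{Kaye} for $\PA^-$, and \cite{BLZ,Hajek} for the role of $U$).
\end{definition}

\begin{notation}[Minimum principle]
Write $x\le y$ for $\neg\,y<x$. For a predicate $D(v,x)$ with $x$ of type
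$S$, the minimum principle is
\[
 \exists x\,D(v,x)\;\to\;
 \exists x\,\bigl(D(v,x)\land\forall y\,(y<x\to\neg D(v,y))\bigr).
 \tag{Min}
\]
For $\Theta\in P(\mathbf 1)$, a statement holds \emph{under $\Theta$} if
$\Theta$ entails its universal closure. A predicate $D$ is \emph{decidable}
under $\Theta$ if $D\lor\neg D$ holds under $\Theta$.
\end{notation}

\begin{proposition}[Consequences of selection]
\label{prop:min}
In an $n$-structure, let $\Theta\le\sem\theta$. The following hold under
$\Theta$ for predicates on types of order at most $n$.
\begin{enumerate}
\item Decidable predicates are closed under the connectives and under
quantification over types of order at most $n$.
\item For each predicate $Q$ on $\sigma$ there is an arrow
$\chi:\sigma\to S$ with $\chi(v)\approx0\leftrightarrow\neg Q(v)$.
\item Every decidable predicate satisfies \textup{(Min)}.
\end{enumerate}
\textup{(Cf.~\cite{Bell} for the selector used in (2)).}
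\end{proposition}

\begin{proof}
(1) The connectives are immediate. If $D$ is decidable with selector $e$,
then $\exists a\,D(v,a)$ is the decidable predicate $D(v,e(v))$, and
$\forall a\,D$ is equivalent to $\neg\exists a\,\neg D$.

(2) Let $\chi$ select $u$ in
$(u\approx0\land\neg Q(v))\lor(\neg\,u\approx0\land Q(v))$. If $\neg Q(v)$,
then $u=0$ is a solution. Hence $\chi(v)$ is a solution, which forces
$\chi(v)\approx0$. If $Q(v)$, then $u=1$ is a solution, and the same
reasoning gives $\neg\,\chi(v)\approx0$.

(3) By (1), the conclusion of (Min) is decidable. So assume $D(v,a)$ and the
negation of that conclusion; we derive a contradiction. Fix $z$. We claim
that there is $c$ with
\[
 D(v,c)\quad\text{and}\quad
 \forall x\,\bigl(D(v,x)\land U(z+x)\to U(z+c)\bigr).
 \tag{$*$}
\]
Let $e(v,z)$ select $x$ in $D(v,x)\land U(z+x)$. If $D(v,e(v,z))$, take
$c=e(v,z)$. Otherwise no $x$ satisfies $D(v,x)\land U(z+x)$, and we take
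$c=a$.

By assumption $c$ is not minimal. By (1), there is therefore $x<c$ with
$D(v,x)$. Now $(*)$ gives $U(z+x)\to U(z+c)$, and ($\theta4$) gives $U(z)$.
Since $z$ was arbitrary, this contradicts ($\theta3$).
\end{proof}

\begin{remark}[Classical reasoning]
\label{rem:classical}
Consider a language whose sorts are types of order at most $n$ and whose
atoms are decidable under $\Theta$. By part (1), all instances of excluded
middle in that language hold under $\Theta$. Hence classical derivations in
that language are sound under $\Theta$.
\end{remark}

\subsection{Countermodels}

\begin{proposition}[Numbers as worlds]
\label{prop:worlds}
Let $(\mathcal B,P,S)$ be an $n$-structure with Boolean fibres that
validates \textup{($\theta1$)} and satisfies \textup{(Min)} for all
predicates on types of order at most $n$. Then there is an $n$-structure
$(\mathcal B,P^\uparrow,S)$ that validates $\theta$ and validates exactly
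the same $U$-free sentences as $P$.
\textup{(Cf.~\cite{MPR} for selection over a well-ordered set of worlds).}
\end{proposition}

\begin{proof}
Let $P^\uparrow(X)$ consist of the $Q\in P(X\times S)$ that satisfy
$Q(v,w)\land w\le w'\to Q(v,w')$. Lattice operations, reindexing, and both
quantifiers are inherited from $P$, with $w$ as a parameter. Implication is
\[
 (Q\Rightarrow R)(v,w):=
 \forall w'\,\bigl(w\le w'\land Q(v,w')\to R(v,w')\bigr).
\]
This is constant-domain Kripke semantics carried out inside $P$, and it
defines a first-order hyperdoctrine. The predicates independent of $w$ form
a copy of $P$ that is closed under all operations. Interpret the symbols
other than $U$ in this copy. The assertion on $U$-free sentences follows,
and so do ($\theta1$) and ($\theta2$).

Given $Q\in P^\uparrow(\sigma\times\tau)$, define in $P$
\[
 N(v,a):=\forall w\,\bigl(\exists a'\,Q(v,a',w)\to Q(v,a,w)\bigr).
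\]
Then $P$ validates $\exists a\,N(v,a)$. Indeed, if no $w$ satisfies
$\exists a'\,Q(v,a',w)$, any $a$ will do. Otherwise (Min) gives a least such
$w$, and a witness at that $w$ works by monotonicity. Hence a selector for
$N$ in $P$ is a selector for $Q$ in $P^\uparrow$.

Interpret $U(x)$ at $w$ by $x\le w$. Since $U(w+1)$ fails at $w$, we have
($\theta3$). For ($\theta4$), suppose that $x<y$ and that
$U(z+x)\Rightarrow U(z+y)$ holds at $w$. At the world $\max\{w,z+x\}$ this
gives $z+y\le\max\{w,z+x\}$. As $z+x<z+y$, it follows that
$z\le z+y\le w$.
\end{proof}

\section{Incompleteness over closed bases}

\subsection{One exponential}

\begin{theorem}[Failure of all-predicate completeness]
\label{thm:closed}
The sentence $\theta\to\Con(\PA)$ is valid in every all-predicate model
whose base has the exponential $S^S$. It is not derivable in $\Eps$.
\end{theorem}

\begin{proof}
\emph{Underivability.} Let $\varphi$ be any arithmetical sentence with
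$\PA\nvdash\varphi$, and let $M\models\PA+\neg\varphi$. Take the finite
powers of $M$, with definable maps as arrows and definable sets as
predicates. Lexicographically least witnesses are selectors, and (Min)
holds. Proposition~\ref{prop:worlds} gives a $0$-structure that validates
$\theta$ but not $\varphi$. By Corollary~\ref{cor:alone},
$\theta\to\varphi$ is underivable. G\"odel's second incompleteness theorem
allows $\varphi=\Con(\PA)$.

\emph{Interpreting a second-order theory.} Let $\Z_2^-$ be classical
second-order arithmetic with comprehension and induction restricted to
formulae without free set variables. Number parameters are allowed. In the
given model, let set variables range over those $F:S^S$ that satisfy
\[
 \forall xy\,\bigl(x\approx y\to(Fx\approx0\leftrightarrow Fy\approx0)\bigr),
\]
and read $x\in F$ as $Fx\approx0$. Let $\delta^N$ be the G\"odel--Gentzen
negative translation of a formula $\delta$ read in this way. We work under
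$\theta$. By induction on $\delta$, the predicate $\delta^N$ respects
$\approx$.

Suppose that $\delta(\vec y,x)$ has no free set variables. Then $\delta^N$
is a predicate on a base type, although it is defined using quantifiers over
$S^S$, and it equals $\neg\neg\delta^N$. Proposition~\ref{prop:min}(2), with
$n=0$, gives an arrow $\chi$ such that
\[
 \chi(\vec y,x)\approx0\;\leftrightarrow\;\delta^N(\vec y,x).
\]
So $\lambda x.\chi(\vec y,x)$ witnesses comprehension for $\delta$. Also
$\delta^N$ is decidable, so it satisfies (Min) and hence induction. Thus the
translations of all axioms of $\Z_2^-$ hold, and therefore so do the
translations of its theorems. An arithmetical sentence is equivalent to its
translation by Proposition~\ref{prop:min}(1).

\emph{Consistency.} It remains to check that the usual truth definition
needs no set parameters. Argue in $\Z_2^-$. Let $\Sat(k,X)$ say that $X$
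obeys Tarski's clauses for the arithmetical sentences of logical depth at
most $k$. Induction on $k$ proves that any two sets with this property agree
on those sentences; both sets are bound in the induction formula. Put
\[
 T(k,x):=\exists X\,(\Sat(k,X)\land x\in X).
\]
The set of true atomic sentences satisfies $\Sat(0,-)$. If some set
satisfies $\Sat(k,-)$, then $T(k,-)$ obeys the clauses up to depth $k$.
Extending it to depth $k+1$ by the clauses defines, from the single
parameter $k$, a set satisfying $\Sat(k+1,-)$. By induction,
$\forall k\,\exists X\,\Sat(k,X)$. Hence $T(\operatorname{depth}(x),x)$
obeys Tarski's clauses for all arithmetical sentences, and it may occur in
induction formulae. All axioms of $\PA$ are then true, and induction on
proofs gives $\Con(\PA)$.
\end{proof}

\subsection{The hierarchy of type orders}

The theory $\Z_{n+1}$ has sorts $0,\dots,n$, with membership between
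consecutive sorts. Its axioms are $\PA^-$ on sort $0$, extensionality, and
the full comprehension and induction schemes. We use the following known
result.

\begin{proposition}[Constructible sets, \cite{McLarty}]
\label{prop:L}
Let $\ZF[k]$ be $\ZF$ with the power set axiom replaced by the existence of
the iterated power sets $\mathcal P^i(\omega)$ for $i\le k$. Then
$\Z_{k+2}$ interprets $\ZF[k]+(V=L)$, including a definable well-ordering of
the universe, with $\omega$ interpreted by a copy of the numbers. In
particular, if $\varphi$ is arithmetical and $\Z_{k+2}\nvdash\varphi$, then
$\ZF[k]+(V=L)+\neg\varphi$ is consistent.
\textup{(Cf.~\cite[Ch.~VII]{Simpson} for $k=0$).}
\end{proposition}

\begin{theorem}[The strength of each order]
\label{thm:hierarchy}
For every arithmetical sentence $\varphi$ and every $n<\omega$,
\[
 (\theta\to\varphi)\in\Log_n\iff\Z_{n+1}\vdash\varphi,
 \qquad
 (\theta\to\varphi)\in\Log_\omega\iff\Z_\omega\vdash\varphi .
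\]
\end{theorem}

\begin{proof}
\emph{From right to left.} It suffices to treat finite $n$. Work under
$\theta$ in an $n$-structure. Put $\tau_0=S$ and $\tau_{k+1}=S^{\tau_k}$, so
that $\ord\tau_k=k$. Read $x\in F$ as $Fx\approx0$. Let $\approx_0$ be
$\approx$, and for $k<n$ define
\[
 F\approx_{k+1}G:=
 \forall xy\,\bigl(x\approx_ky\to(x\in F\leftrightarrow y\in G)\bigr).
\]
These relations are symmetric and transitive. Interpret sort $k$ by the
$x:\tau_k$ with $x\approx_kx$, and interpret its equality by $\approx_k$.
The equality axioms and extensionality follow from the definition. Every
translated formula $\delta(v,x)$ is decidable and respects these equalities.

Induction follows from (Min). For comprehension, apply
Proposition~\ref{prop:min}(2) to $\neg\delta$. It gives $\chi$ with
$\chi(v,x)\approx0\leftrightarrow\delta(v,x)$. The transpose
$\lambda x.\chi(v,x)$ has the required members, and it is related to itself
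because $\delta$ respects equality. By Remark~\ref{rem:classical}, every
theorem of $\Z_{n+1}$ holds under $\theta$.

\emph{From left to right.} The case $n=0$ was treated in the proof of
Theorem~\ref{thm:closed}. Let $1\le n<\omega$ and suppose
$\Z_{n+1}\nvdash\varphi$. By Proposition~\ref{prop:L}, take a model of
$\ZF[n-1]+(V=L)+\neg\varphi$. In it, interpret $S$ by $\omega$ and
$\tau^\sigma$ by the class of all functions from $\sigma$ to $\tau$.

By induction on types, every type of order $k<n$ is a set that injects into
$\mathcal P^k(\omega)$. For products use a pairing function. If
$\tau^\sigma$ has order $k$, its members are coded by subsets of
$\mathcal P^{k-1}(\omega)\times\mathcal P^{k-1}(\omega)$, hence by members
of $\mathcal P^k(\omega)$, and they form a set by replacement. Consequently,
in every type of order at most $n$ all exponents are sets, and the type
itself is a nonempty definable class.

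Let $\mathcal B$ have the types of order at most $n$ as objects and the
definable maps as arrows. Let $P$ consist of the definable subclasses.
Replacement gives the transposes required of the exponentials. The
well-ordering of the universe gives selectors, and (Min) holds on $\omega$.
So Proposition~\ref{prop:worlds} gives an $n$-structure that validates
$\theta$ but not $\varphi$.

If $\Z_\omega\nvdash\varphi$, compactness gives a model of
$\bigcup_k\ZF[k]+(V=L)+\neg\varphi$. The same construction then applies to
all finite types.
\end{proof}

\begin{remark}[Further structure of the countermodels]
These countermodels have equality predicates. Their selectors, which take
least elements, commute with reindexing. They also have a generic predicate
on $S$, given at $w$ by $0<x\le w+1$. A predicate $Q$ is classified by the
map sending $v$ to $1+\min\{w\mid Q(v,w)\}$, or to $0$ if there is no such
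$w$. Hence Theorem~\ref{thm:hierarchy} is unchanged if any of these features
is required. In particular, its last equivalence holds for triposes over
cartesian closed bases with selectors at all objects.
(Cf.~\cite{MPR}).
\end{remark}

\begin{corollary}[No finite repair]
\label{cor:strict}
We have $\Log_0\subsetneq\Log_1\subsetneq\cdots$ and
$\Log_\omega=\bigcup_{n<\omega}\Log_n$. No extension of $\Eps$ by finitely
many $\varepsilon$-free axiom schemata derives exactly the sentences in
$\Log_\omega$. Here a schema is a sentence whose predicate symbols may be
replaced by arbitrary formulae with parameters.
\end{corollary}

\begin{proof}
By Tarski's truth definition, $\Z_{n+2}$ proves $\Con(\Z_{n+1})$. By
G\"odel's theorem, $\Z_{n+1}$ does not. Hence $\theta\to\Con(\Z_{n+1})$
belongs to $\Log_{n+1}\setminus\Log_n$.

Restricted to their interpreted types, $n$-structures are the models of a
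many-sorted first-order theory, with a sort for each hom-set and each fibre.
These theories increase with $n$, and their union describes the
$\omega$-structures. Failure of a sentence $\alpha$ is the single condition
$\sem\alpha\ne\top$. So compactness gives $\Log_\omega=\bigcup_n\Log_n$.

Finitely many schemata from $\Log_\omega$ therefore lie in one $\Log_n$.
Consider an $n$-structure, expanded to a model by
Proposition~\ref{prop:labels}, and an instance of a schema with parameters
of base type $J$. The fibres $P(J\times X)$, over the base whose arrows
$X\to Y$ are the arrows $J\times X\to Y$, again form an $n$-structure.
Interpreting the predicate symbols there by the substituted formulae shows
that the instance is valid. Hence every sentence derived by the extension
lies in $\Log_n\ne\Log_\omega$.
\end{proof}

\subsection{The category of sets}

\begin{theorem}[True arithmetic]
\label{thm:set}
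Let $\varphi$ be an arithmetical sentence. Then $\theta\to\varphi$ is valid
in every all-predicate model with base $\mathsf{Set}$ if and only if
$\mathbb N\models\varphi$.
\textup{(Cf.~\cite{Hajek} for $G_\downarrow$).}
\end{theorem}

\begin{proof}
If $\varphi$ is false, apply Propositions~\ref{prop:worlds}
and~\ref{prop:labels} to the power set hyperdoctrine with $S=\mathbb N$.

Conversely, suppose that $\theta\to\varphi$ fails in such a model. Choose a
prime filter of $P(\mathbf 1)$ containing $\sem\theta$ but not
$\sem\varphi$. For a predicate $D$ decidable under $\theta$ and elements
$\vec a$ of the set $S$, call $D(\vec a)$ true if it lies in the filter.
This notion of truth commutes with the connectives by decidability and
primeness. It commutes with the quantifiers because selectors are functions.
Hence $S/{\approx}$ is a classical model of $\PA^-+\neg\varphi$.

Every subset $X\subseteq S$ is defined by a decidable predicate
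$f(x)\approx0$, where $f$ takes the value $0$ on $X$ and $1$ elsewhere. By
Proposition~\ref{prop:min}(3), a nonempty $X$ has a minimal element. Thus
$S/{\approx}$ is well ordered. It is therefore isomorphic to $\mathbb N$,
and $\varphi$ is false.
\end{proof}

\section{Substitutive and extensional witnesses}

We return to arbitrary cartesian bases and formula-indexed selection.

\subsection{The separating sentence}

\begin{definition}[The sentence $\gamma$]
Take a constant $m$, unary function symbols $p,q$, and a binary predicate
$E$. Let $\gamma$ be the conjunction of:
\begin{enumerate}
\item[($\gamma1$)] $E$ is a decidable equivalence relation contained in
$\approx$, and
\[
 \forall x\,\exists y\,\bigl(x\approx y\land\neg\,x\E y\land
 \forall z\,(z\approx x\to z\E x\lor z\E y)\bigr);
\]
\item[($\gamma2$)] $0<m$, and for all $x,y<m$ we have $px<m$, $qx<m$,
$x\E y\leftrightarrow px\E py$, and $x\E y\leftrightarrow qx\E qy$;
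\item[($\gamma3$)] for all $x<m$ we have
$pqx\E qpx\leftrightarrow\neg\,x\approx0$.
\end{enumerate}
\end{definition}

Thus exactly two $E$-classes lie over each number. The maps $p,q$ act
injectively on the classes below $m$, and they commute except at the two
classes over $0$.

\begin{proposition}[Refutation by natural witnesses]
\label{prop:refute}
The sentence $\neg(\theta\land\gamma)$ is valid in every model that is both
substitutive and extensional.
\end{proposition}

\begin{proof}
The arrows denoted by terms and the predicates denoted by formulae form a
$0$-structure over the base types. So Proposition~\ref{prop:min} applies to
them, with $\Theta:=\theta\land\gamma$. Put
$\Phi(x,y):=\Theta\land y\approx x$, and let $f:S\to S$ be
$\sem{\varepsilon_\Phi}$. We claim that, under $\Theta$,
\[
 fx\approx x,\qquad x\approx x'\to fx\E fx' .
 \tag{Sec}
\]
The first statement is the selection property. For the second, put
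$D(x,x'):=x\approx x'\land\neg\,fx\E fx'$. Let $c,c'$ be the components of
the closed $\varepsilon$-term of type $S\times S$ for
\[
 x\approx x'\land\bigl(\exists yy'\,D(y,y')\to D(x,x')\bigr).
\]
Under $\Theta$ this formula has a solution: $\exists yy'\,D(y,y')$ is
decidable, and $(0,0)$ is a solution if it is false. Hence $\Theta$ entails
both $c\approx c'$ and $\exists yy'\,D(y,y')\to D(c,c')$.

By the first entailment, $\Theta\land y\approx c$ and
$\Theta\land y\approx c'$ denote the same predicate. The two conditions on
witnesses now give an equation between base arrows:
\[
 f\circ\sem c=\sem{\varepsilon_{\Phi[c_S^+]}}
 =\sem{\varepsilon_{\Phi[(c')_S^+]}}=f\circ\sem{c'} .
\]
Since $E$ is reflexive, $\Theta$ refutes $D(c,c')$. By the second entailment
it refutes $\exists yy'\,D(y,y')$. As $E$ is decidable, (Sec) follows.

By Remark~\ref{rem:classical}, it remains to show that ($\theta1$),
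$\gamma$, (Sec), and (Min) for the $U$-free formulae with $f$ have no
classical model. In such a model, the quotient $M$ by $\approx$ satisfies
$\PA$, with induction for all relations on $M$ defined by these formulae.
Send $x$ to $2x\in M$ if $x\E fx$, and to $2x+1$ otherwise. By (Sec) and
($\gamma1$), this induces a bijection from the $E$-classes below $m$ onto
$[0,2m)$. It turns $p,q$ into definable injections $p',q'$ of $[0,2m)$ into
itself. By induction they are coded in $M$, so $M$ regards them as
permutations of a finite set. By ($\gamma3$), $p'q'$ and $q'p'$ differ
exactly at $0$ and $1$, so they differ by a transposition. But $\PA$ proves
that they have the same sign, a contradiction.
\end{proof}

\subsection{The countermodel}

Call a classical structure with a binary relation $<$ \emph{inductive} if
every nonempty subset definable with parameters and equality has a
$<$-minimal element. We first build an inductive structure in which $p$ and
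$q$ behave as $\gamma$ demands. We then add Skolem functions in a way that
preserves (Min).

\begin{definition}[The twisted double cover]
Let $M$ be a countable nonstandard model of $\PA$, let $r\in M$ be
nonstandard, and put $m=r^2$. Identify the numbers below $m$ with pairs
$(i,j)$ of residues modulo $r$, with $0$ corresponding to $(0,0)$. Let
$\kappa(i,j)=1$ if $i=0$ and $j$ is a standard positive integer, and let
$\kappa(i,j)=0$ otherwise. Put $A_0=M\times\mathbb Z/2$, with projection
$\rho:A_0\to M$. Over the numbers below $m$ define
\[
 p(i,j;s)=(i+1,j;s+\kappa(i,j)),\qquad q(i,j;s)=(i,j+1;s),
\]
and let $p,q$ fix all other points. The structure $A_0$ has the functions
$p,q$, the identity relation as $E$, and the inverse image under $\rho$ of
every relation definable in $M$ with parameters. In particular $\approx$ is
the kernel of $\rho$, and the arithmetical operations are present only
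through their graphs.
(Cf.~\cite{CFI} for hiding a parity obstruction in a cover).
\end{definition}

We have $\kappa(i,j)\ne\kappa(i,j+1)$ only for $(i,j)=(0,0)$. Hence $pq$ and
$qp$ differ exactly at the two points over $0$, and the commutator of $p$
and $q$ is a transposition.

\begin{proposition}[Induction in the double cover]
\label{prop:cover}
The structure $A_0$ is inductive.
\end{proposition}

\begin{proof}
Let $h$ exchange the two points of each fibre, and let $G$ be the group
generated by $p,q,h$. Each $g\in G$ commutes with $h$ and covers an
$M$-definable permutation $\bar g$.

We first show that the fixed set of $g$ is the inverse image of an
$M$-definable set. It is a union of fibres, and over $[m,\infty)$ the map
$g$ is the identity or $h$. On $[0,m)$, the map $\bar g$ is translation by
the vector of exponent sums of $p$ and $q$ in a word for $g$. This vector is
standard, so there are no fixed points unless it is zero. If it is zero,
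then $g$ or $hg$ is a product of conjugates of the commutator, and thus
moves only finitely many points. The assertion follows in each case.

Call a formula \emph{basic} if it is a Boolean combination of equations
$x=gy$ with $g\in G$ and of $M$-definable conditions on the values of $\rho$
at its variables. We allow further number variables in those conditions.
Atomic formulae are equivalent to basic ones. To eliminate $\exists y$,
consider a conjunction of basic literals.

The literals $y=gy$ and $y\ne gy$ are $M$-definable conditions on $\rho y$,
as just shown. If there is a literal $y=gx$ with another variable $x$,
substitute. Otherwise, the remaining equational literals involving $y$ have
the form $y\ne g_jx_j$. Then either $y=hg_jx_j$ for some $j$, and we
substitute again, or $\rho y\ne\bar g_j(\rho x_j)$ for all $j$. In the last
case all conditions on $y$ concern only $\rho y$, and $\exists y$ becomes a
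quantifier of $M$.

Thus every formula is equivalent to a basic one. For a definable set $D$,
apply this to $\exists y\,(y\in D\land\rho y=a)$. It shows that $\rho(D)$ is
definable in $M$ with parameters. If $D$ is nonempty, a point of $D$ over
the least element of $\rho(D)$ is minimal.
\end{proof}

\begin{proposition}[Generic Skolem functions]
\label{prop:generic}
Let $A$ be a countable inductive structure for a countable language $L$.
There is a countable inductive structure $A^+$, for a countable extension of
$L$, that satisfies the same equality-free $L$-sentences and has a Skolem
function symbol for every equality-free $L$-formula.
\textup{(Cf.~\cite{Winkler} for generic Skolem expansions).}
\end{proposition}

\begin{proof}
\emph{Construction.} Add a symbol $f_\psi$ for each equality-free
$L$-formula $\psi(\vec x,y)$. To every function symbol $f$ attach a relation
$C_f(\vec a,b)$ definable in $A$. For $f\in L$ it is the graph of $f$. For
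$f_\psi$ it is $\exists y\,\psi(\vec a,y)\to\psi(\vec a,b)$. In both cases
every $\vec a$ admits some $b$.

Put $A^+=A\times\mathbb N$, with projection $\rho$, and pull back the
relations of $A$. We choose the functions subject to
$C_f(\rho\vec x,\rho f(\vec x))$. Then $\rho$ is a surjective
$L$-homomorphism that reflects relations. So it preserves and reflects
equality-free $L$-formulae, and $f_\psi$ is a Skolem function for $\psi$.

A \emph{pattern} consists of a finite set $X\subseteq A^+$, a finite set $Y$
of variables with labels $\rho:Y\to A$, and finitely many equations
$f(\vec u)=v$ with $\vec u,v$ taken from $X\cup Y$. We require that each
$\vec u$ meet $Y$, that the left sides be distinct, and that each equation
satisfy $C_f(\rho\vec u,\rho v)$. We arrange that every pattern is solved by
a label-preserving injection $Y\to A^+\setminus X$. There are countably many
patterns, so we can proceed in stages, fixing finitely many values at each.
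At a stage, solve the next pattern on points not used so far, and then
assign an admissible value to the next undefined application.

\emph{Elimination.} Call a formula \emph{basic} if it is a Boolean
combination of equations between terms and of statements
$\psi(\rho\vec t,\vec a)$. Here $\psi$ is any formula of $A$, and the
variables $\vec a$ range over $A$. Atomic formulae are basic. We show that
basic formulae are closed, up to equivalence, under existential
quantification over $A^+$.

Name the subterms containing the quantified variable and pass to disjunctive
normal form. It then suffices to eliminate $\exists\vec y$ from a
conjunction of
\begin{itemize}
\item equations $f(\vec u)=v$ in which $\vec u$ meets $\vec y$,
\item literals $u=v$ and $u\ne v$, and
\item one statement $\psi(\rho\vec y,\rho\vec t,\vec a)$,
\end{itemize}
where all $\vec u,u,v$ come from $\vec y$ and from a finite list $\vec t$ of
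terms not containing $\vec y$. We use induction on the length of $\vec y$.

In each case where some $y_i$ equals another $y_j$ or some $t_k$,
substitution gives a formula of the same shape with fewer quantified
variables. If a left side $f(\vec u)$ no longer meets $\vec y$, we add it to
$\vec t$.

In the remaining case, the $y_i$ differ from one another and from all $t_k$.
Distinguish subcases by the equalities among the $t_k$, which are basic
conditions. A subcase decides all the literals. It also decides whether two
equations have equal symbols and arguments but different values. If a
literal fails or such a conflict occurs, there is no solution. Otherwise a
solution exists exactly when there are labels in $A$ for $\vec y$ that
satisfy $\psi$ and the relations $C_f$ belonging to the equations. This
condition is necessary by construction. It is sufficient because such labels
define a pattern, with $X$ the set of values of $\vec t$. It is expressed by
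a formula of $A$ in $\rho\vec t$ and $\vec a$, so it is basic.

\emph{Induction.} If $D\subseteq A^+$ is definable with parameters,
eliminate the quantifiers from $\exists y\,(y\in D\land\rho y=a)$. This
shows that $\rho(D)$ is definable in $A$ with parameters. Since $<$ is
pulled back, a minimal element of $\rho(D)$ lifts to one of $D$.
\end{proof}

\begin{theorem}[The two conditions cannot be combined]
\label{thm:natural}
The sentence $\theta\land\gamma$ is valid in a nontrivial substitutive model
and in a nontrivial extensional model. Its negation is valid in every model
with both properties, and it is not derivable in $\Eps$.
\end{theorem}

\begin{proof}
Starting from Proposition~\ref{prop:cover}, put $A_{i+1}=A_i^+$ using
Proposition~\ref{prop:generic}. The equality-free theories of the $A_i$
increase. By compactness, their union has a model $A_\omega$. Every
equality-free formula of its language occurs at a finite stage. So it has a
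Skolem function and satisfies (Min) in $A_\omega$.

Interpret $0,1,+,\cdot,m$ by the Skolem functions of their graphs. Then
($\theta1$) and $\gamma$ hold in $A_\omega$, since their versions with
graphs are equality-free sentences true in $A_0$. Take the finite powers of
$A_\omega$, with maps given by terms as arrows and sets defined by
equality-free formulae as predicates. Iterated Skolem functions are
selectors. This is a nontrivial Boolean $0$-structure satisfying (Min).

Proposition~\ref{prop:worlds} now gives a nontrivial $0$-structure
validating $\theta\land\gamma$, and Proposition~\ref{prop:labels} gives its
two expansions. By soundness, $\neg(\theta\land\gamma)$ is underivable. The
remaining assertion is Proposition~\ref{prop:refute}.
\end{proof}

\section{Scope}

\begin{remark}[What is determined]
Theorem~\ref{thm:hierarchy} determines $\Log_n$ on sentences of the form
$\theta\to\varphi$ with $\varphi$ arithmetical. We give no first-order
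axiomatization of all of $\Log_n$ for $n\ge1$. For all-predicate models in
which $S^S$ exists, our proofs place the corresponding arithmetical theory
between those of $\Z_2^-$ and $\Z_2$. Corollary~\ref{cor:alone} concerns
$\varepsilon$-free sentences only.
\end{remark}

\begin{remark}[Metatheory]
The arguments are carried out in classical set theory with choice and have
not been formalized in a proof assistant. Proposition~\ref{prop:L} is used
only for the upper bounds of Theorem~\ref{thm:hierarchy} beyond order $0$,
and through them in Corollary~\ref{cor:strict}.
Theorems~\ref{thm:closed}, \ref{thm:set}, and~\ref{thm:natural} do not
depend on it.
\end{remark}

\end{document}
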